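\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}
\numberwithin{equation}{section}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\LD}{\mathcal L_D}
\newcommand{\Zstar}{\mathcal Z^\star}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
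\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}
\title{Two samples or twice the memory: removing the equilibrium bias of primal--dual dynamics with sampled constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work determines how many samples and auxiliary states a primal--dual iteration needs in order to be both stable and free of equilibrium bias. We consider smooth convex problems with an expectation constraint in a proper cone of dimension $m$ and at least $2m$ variables. The update rules are autonomous, locally Lipschitz, invariant under rigid motions, and smooth near one strictly complementary equilibrium. A rule is called exact if, on every problem with a unique Karush--Kuhn--Tucker (KKT) point and a local error bound, its mean dynamics have an equilibrium and every equilibrium is optimal and locally exponentially stable. We prove that the least number of auxiliary states of an exact rule is $2m$ with one sample per step and $m$ with any larger fixed number of samples. The value $m$ is attained by the augmented dynamics themselves: after a change of multiplier coordinates, two independent samples reproduce their vector field without bias. For smooth convex problems with any closed convex cone and a nonempty KKT set, the resulting iteration converges almost surely to a single KKT point, and the squared residual of its current iterate is $O(k^{-1/2}\log k)$ in probability. These two conclusions hold under global regularity and bounded variances or, with a restart safeguard, under local regularity and locally bounded variances.
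\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The gradient dynamics of an ordinary Lagrangian can oscillate forever around the solution of a convex problem. Augmentation supplies the missing damping by feeding the constraint value directly into the multiplier that acts on the primal variable \citep{rockafellar1976,qu2019,tang2020}. For inequality and conic constraints, this feedback passes through a projection. Liu et al.\ \citep{liu2026} showed that the projection causes a systematic error when the constraint is an expectation. Unbiased samples give a biased feedback signal, and the mean dynamics can settle at a point that violates the Karush--Kuhn--Tucker (KKT) conditions.

Their remedy is to estimate the $m$ constraint values recursively on a faster time scale. This doubles the number of states kept besides the decision variable, from $m$ to $2m$. They prove almost sure convergence under global regularity, with a bound of order $T^{-1/4+\vartheta}$, $\vartheta>0$, on the averaged dissipation. They leave open whether the global Jacobian bound can be relaxed and how fast the full residual decreases.

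A more basic question lies behind this construction. The ordinary dynamics are unbiased but undamped, the sampled augmented dynamics are damped but biased, and recursive estimation obtains both properties with more memory. Is this conflict a feature of three particular algorithms, or must every algorithm resolve it by paying a price? We show that, within a broad class of update rules, the price is either a second sample or $m$ further states.

This work makes two contributions:
\begin{enumerate}
\item We determine the least number of auxiliary states with which the mean dynamics of an autonomous rule can have only correct and exponentially stable equilibria on all regular convex problems. For a proper cone and at least $2m$ variables, this number is $2m$ with one sample per step and $m$ with two or more (Theorem~\ref{thm:memory}). The rules may be nonlinear, and their states need not represent multipliers. The bound $2m$ assumes invariance under rotations and smoothness near one equilibrium.
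\item We show that two samples and $m$ states reproduce the ideal augmented dynamics exactly in the mean, for every closed convex cone and every fixed augmentation scale. On smooth convex problems with a KKT point, the iteration converges almost surely, and its current squared residual is $O(k^{-1/2}\log k)$ in probability (Theorem~\ref{thm:main} and Corollary~\ref{cor:restart}). This holds under the global regularity conditions of \citep{liu2026} and bounded variances. With restarts, local conditions suffice. Both open questions are thus answered for the new iteration.
\end{enumerate}

The analysis of one sample rests on a symmetry. An invariant rule updates its auxiliary state in the same way when a sample is rotated, although random rotations change the population problem. This forces an exact rule to spend $m$ states on integration and $m$ more on damping. The construction with two samples takes the argument of the projection as the state, so that no observation is projected. The residual rate follows by comparing the iterates with ideal trajectories on a sequence of shrinking windows.

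\section{Related work}
\label{sec:related}

Qu and Li \citep{qu2019} and Tang et al.\ \citep{tang2020} analyzed the augmented dynamics with exact data. Yan and Xu \citep{yan2022} noted that expectation constraints obstruct unbiased gradients of the augmented Lagrangian and worked with the ordinary Lagrangian. Bos\'ak et al.\ \citep{bosak2026} computed the minibatch bias of a quadratic augmentation. For equality constraints, independent samples of the value and the Jacobian remove this bias \citep{alacaoglu2024}. That device does not pass through a projection (Proposition~\ref{prop:nosignal}). The closest work is \citep{liu2026}, whose setting and notation we adopt.

The ingredients of our iteration have precedents. Ruszczy\'nski \citep{ruszczynski2021} corrected the estimate of an inner expectation by a sampled Jacobian times the primal step. This avoids the two time scales of Wang et al.\ \citep{wang2017} but keeps the estimate as a separate state. Storing the argument of a projection is Robinson's normal map \citep{robinson1992}, which Milzarek and Qiu \citep{milzarek2023} used to obtain unbiased proximal stochastic gradient steps. The relation between augmentation and proportional--integral control of multipliers is discussed in \citep{stooke2020,ramirez2025}. Here these ideas merge the multiplier and the constraint estimate into one state without altering the ideal dynamics.

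A choice between double sampling and a second set of variables is familiar in temporal difference learning \citep{baird1995,sutton2009}. The need for integrators in a robust regulator is the internal model principle of Francis and Wonham \citep{francis1976}, and one step of our lower bound is an argument of that kind. We know of no earlier theorem showing that the choice between samples and states is forced in constrained stochastic optimization, or giving the exact number of states.

Last iterate bounds are available for stochastic monotone variational inequalities with Lipschitz operators \citep{kim2026} and for nonexpansive stochastic approximation \citep{tamizholi2026}. The augmented field is in general neither globally Lipschitz nor cocoercive. Our proof borrows the use of nested final windows from Shamir and Zhang \citep{shamir2013} and, like \citep{kim2026}, compares stochastic and deterministic trajectories. Methods with nested regularization give faster rates for a designated output \citep{chenluo2024}, and we do not claim that our rate is optimal among all algorithms.

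\section{Ideal augmented primal--dual dynamics}
\label{sec:setup}

\subsection{Problem class and notation}

Let $\K\subseteq\R^m$ be a closed convex cone with dual cone $\Ccal$. We study
\[
\min_{x\in\R^n}f(x)\quad\text{subject to}\quad c(x)\in-\K .
\]
Write $J_c$ for the Jacobian of $c$ and $L(x,u)\coloneqq f(x)+\langle u,c(x)\rangle$. The normal cone $N_\Ccal(u)$ equals $(-\K)\cap u^\perp$ for $u\in\Ccal$ and is empty otherwise. The KKT set $\Zstar$ consists of the pairs with $\nabla_xL(x,u)=0$ and $c(x)\in N_\Ccal(u)$. The cone $\K$ is \emph{proper} if it contains no line and has nonempty interior, in which case $\Ccal$ is proper too. Orthants, second order cones, and semidefinite cones are proper.

\begin{assumption}[Convexity and local regularity]
\label{ass:convex}
The functions $f$ and $\langle u,c(\cdot)\rangle$, $u\in\Ccal$, are convex. The derivatives $\nabla f$ and $J_c$ exist and are locally Lipschitz, and $\Zstar\ne\varnothing$.
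\end{assumption}

\begin{definition}[Regular problem]
A problem satisfying Assumption~\ref{ass:convex} is \emph{regular} if there are $(x_*,u_*)\in\Zstar$ and $C<\infty$ such that
\begin{equation}
\|x-x_*\|+\|\lambda-u_*\|\le C\bigl(\|\nabla_xL(x,\lambda)\|+\|c(x)-s\|\bigr)
\label{eq:regular}
\end{equation}
for all $(x,\lambda)$ near $(x_*,u_*)$ and all $s\in N_\Ccal(\lambda)$.
\end{definition}

The set $\Zstar$ is convex, since it is the set of saddle points of $L$. A regular problem therefore has exactly one KKT point. Regularity is used only to define and verify exactness of a rule. The convergence theorem does not require it.

Fix a symmetric matrix $D\succ0$ and a scalar $\kappa>0$. Let $P_D$ be the projection onto $\Ccal$ in the norm $\|v\|_{D^{-1}}\coloneqq(v^\top D^{-1}v)^{1/2}$. For $z=(x,u)\in\R^{n+m}$, put
\[
\begin{aligned}
\lambda(z)&\coloneqq P_D(u+Dc(x)),& d(z)&\coloneqq\lambda(z)-u,\\
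G(z)&\coloneqq\nabla_xL(x,\lambda(z)),& F(z)&\coloneqq(-G(z),\kappa d(z)).
\end{aligned}
\]
The ideal dynamics are $\dot z=F(z)$, and the squared residual is $\mathcal R\coloneqq\|G\|^2+\|d\|^2$. The augmented Lagrangian is
\[
\LD(z)\coloneqq f(x)+\tfrac12\|\lambda(z)\|_{D^{-1}}^2-\tfrac12\|u\|_{D^{-1}}^2 .
\]
We use the following standard facts \citep[Section~3.1 and Appendix~A]{liu2026}. For every $w$, one has $D^{-1}(w-P_D(w))\in N_\Ccal(P_D(w))$, and $\frac12\|P_D(w)\|_{D^{-1}}^2$ has gradient $D^{-1}P_D(w)$. Hence
\begin{equation}
c(x)-D^{-1}d(z)\in N_\Ccal(\lambda(z)),\qquad \nabla\LD=(G,D^{-1}d),
\label{eq:facts}
\end{equation}
and the zeros of $F$ are exactly the KKT points. Throughout, $C$ denotes a finite constant that can vary from line to line.

\subsection{Nonexpansiveness and residual decay}

Give $\R^{n+m}$ the norm $|z|^2\coloneqq\|x\|^2+\kappa^{-1}\|u\|_{D^{-1}}^2$, with inner product $[\cdot,\cdot]$. Then $|F|^2=\|G\|^2+\kappa\|d\|_{D^{-1}}^2$.

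\begin{lemma}[Two identities and their consequences]
\label{lem:ideal}
Under Assumption~\ref{ass:convex}, for all $z,z'\in\R^{n+m}$,
\begin{align}
[z-z',F(z)-F(z')]&\le-\|d(z)-d(z')\|_{D^{-1}}^2,\label{eq:contract}\\
\langle\nabla\LD(z),F(z)\rangle&=-|F(z)|^2+2\kappa\|d(z)\|_{D^{-1}}^2.\label{eq:balance}
\end{align}
The ideal flow $\varphi_t$ exists for all $t\ge0$ and is nonexpansive in $|\cdot|$, and $|F(\varphi_t(z))|$ is nonincreasing in $t$. On a regular problem, the KKT point is locally exponentially stable.
\end{lemma}

\begin{proof}
Let $s\in N_\Ccal(\lambda)$ and $s'\in N_\Ccal(\lambda')$. Add the gradient inequalities for $L(\cdot,\lambda)$ and $L(\cdot,\lambda')$, and use $\langle\lambda-\lambda',s-s'\rangle\ge0$. This gives
\begin{equation}
\begin{aligned}
&\langle x-x',\nabla_xL(x,\lambda)-\nabla_xL(x',\lambda')\rangle\\
&\qquad\ge\langle\lambda-\lambda',(c(x)-s)-(c(x')-s')\rangle .
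\end{aligned}
\label{eq:monotone}
\end{equation}
Taking the normal vectors in \eqref{eq:facts} and substituting $u=\lambda-d$ proves \eqref{eq:contract}. Equation~\eqref{eq:balance} follows from the gradient formula in \eqref{eq:facts}.

By \eqref{eq:contract}, the distance between two solutions cannot increase. Balls centered at a KKT point $z_*$ are therefore invariant, and solutions are global. Comparing a solution with its time shift shows that its speed is nonincreasing.

Taking $z'=z_*$ in \eqref{eq:contract} gives $\int_0^\infty\|d(\varphi_t(z))\|_{D^{-1}}^2\,dt\le\frac12|z-z_*|^2$. Since $\nabla\LD$ is locally Lipschitz and vanishes at $z_*$, integration of \eqref{eq:balance} yields
\[
t\,|F(\varphi_t(z))|^2\le C|z-z_*|^2
\]
for $z$ near $z_*$. On a regular problem, \eqref{eq:regular} and \eqref{eq:facts} give $|z-z_*|\le C|F(z)|$ near $z_*$. The distance to $z_*$ is thus halved in a fixed time.
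\end{proof}

\section{Samples and memory needed to remove the bias}
\label{sec:memory}

\subsection{Update rules and the main theorem}

A \emph{sampled problem} consists of a random index $\xi$ with finitely many values and functions $f_\xi$, $h_\xi$ with locally Lipschitz derivatives. Its population functions are $f=\E f_\xi$ and $c=\E h_\xi$, and it is called regular if the population problem is regular. One sample at $x$ returns
\[
Y_\xi(x)\coloneqq\bigl(\nabla f_\xi(x),J_{h_\xi}(x),h_\xi(x)\bigr)\in\mathbb Y\coloneqq\R^n\times\R^{m\times n}\times\R^m .
\]
The three components come from the same draw and may be correlated.

A \emph{rule} with $B$ samples and $p$ auxiliary states is a locally Lipschitz map $\Psi=(X,\Gamma):\R^p\times\mathbb Y^B\to\R^n\times\R^p$. With step $\alpha$ and independent draws $\xi_1,\ldots,\xi_B$, it replaces the state $(x,w)$ by
\[
(x,w)+\alpha\Psi\bigl(w;Y_{\xi_1}(x),\ldots,Y_{\xi_B}(x)\bigr).
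\]
The expectation of this direction is the mean field $\bar\Psi(x,w)$. A rule depends on $x$ only through the observations, so it is invariant under translations. It does not depend on time.

\begin{definition}[Exact rule]
A rule is \emph{exact} if, for every regular sampled problem, $\bar\Psi$ has a zero, and every zero has primal component $x_*$ and is a locally exponentially stable equilibrium of the mean dynamics.
\end{definition}

The auxiliary component of an equilibrium may depend on both the problem and the noise. In particular, an exact rule need not compute a multiplier.

For an orthogonal $n\times n$ matrix $Q$, write $Q\cdot(g,J,h)\coloneqq(Qg,JQ^\top,h)$. For $n\ge m$, let $J_0\coloneqq(I_m\ \ 0)\in\R^{m\times n}$.

\begin{definition}[Admissible rule]
\label{def:admissible}
A rule is \emph{admissible} if it has the following two properties.
\begin{enumerate}
\item[(i)] Applying the same orthogonal $Q$ to all observations replaces $X$ by $QX$ and leaves $\Gamma$ unchanged.
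\item[(ii)] For some $\bar u$ in the interior of $\Ccal$, with $Y_0\coloneqq(-J_0^\top\bar u,J_0,0)$, the map $\Psi$ has a zero $(w_*;Y_0,\ldots,Y_0)$ near which it is continuously differentiable.
\end{enumerate}
\end{definition}

Property (i) says that the rule has no preferred axes in the decision space. In (ii), $Y_0$ is the noiseless observation at a solution with an interior multiplier. Exactness already supplies a zero there, so (ii) only asks that one such zero not lie on a kink. Direct sampling of the augmented dynamics is admissible with $p=m$.

\begin{theorem}[Least number of auxiliary states]
\label{thm:memory}
Let $\K\subset\R^m$ be proper and let $n\ge2m$.
\begin{enumerate}
\item[(a)] For every $B\ge1$, every exact rule has $p\ge m$.
\item[(b)] Every exact admissible rule with $B=1$ has $p\ge2m$.
\item[(c)] There are exact admissible rules with $(B,p)=(2,m)$ and with $(B,p)=(1,2m)$.
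\end{enumerate}
Consequently, the least $p$ among exact admissible rules is $2m$ for $B=1$ and $m$ for every $B\ge2$.
\end{theorem}

Thus no admissible redesign of the multiplier feedback can repair direct sampling with one sample and $m$ states, and adding up to $m-1$ states does not help. The proofs of (a) and (b) use only convex quadratic sample objectives and affine sample constraints. Part (c) follows from Propositions~\ref{prop:conjugacy} and~\ref{prop:tracker}.

\subsection{A lower bound for every sample count}

Part (a) exploits a weakly active constraint. At such a point, the solution is a nonsmooth function of the sampling probabilities, whereas the mean field is a polynomial in them. We need a standard property of stable equilibria.

\begin{lemma}[Persistence of a stable zero]
\label{lem:persist}
Let $v_*$ be a locally exponentially stable zero of a locally Lipschitz field $\Phi$. On a sufficiently small closed ball centered at $v_*$, one has $\|v-v_*\|\le C\|\Phi(v)\|$, and every continuous field uniformly close enough to $\Phi$ has a zero in that ball.
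\end{lemma}

\begin{proof}
Let $\phi_t$ be the flow. Choose $t$ with $\|\phi_t(v)-v_*\|\le\frac12\|v-v_*\|$ on a small ball. Gronwall's inequality gives $\|\phi_t(v)-v\|\le C\|\Phi(v)\|$, which proves the first claim. The fields $(\phi_s(v)-v)/s$ for $0<s\le t$ extend continuously to $\Phi$ at $s=0$. They do not vanish on the boundary sphere, because trajectories starting there converge to $v_*$. At $s=t$ the field points inward. Hence $\Phi$ has Brouwer degree $\pm1$ on the ball, and so does every nearby field.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}(a)]
For $\theta=(\theta^u,\theta^c)\in\R^{2m}$, consider
\begin{equation}
f(x)=\tfrac12\|x\|^2-\langle\theta^u,J_0x\rangle,\qquad c(x)=J_0x+\theta^c .
\label{eq:family1}
\end{equation}
The multiplier is $P_I(\theta^u+\theta^c)$, and the solution is
\[
x(\theta)=J_0^\top\bigl(\theta^u-P_I(\theta^u+\theta^c)\bigr).
\]
This map is positively homogeneous and vanishes exactly when $\theta^c\in N_\Ccal(\theta^u)$. Each problem is regular. Indeed, $\nabla_xL(x,\lambda)=x-x_*+J_0^\top(\lambda-u_*)$, and $\langle\lambda-u_*,s-c(x_*)\rangle\ge0$ gives
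\[
\|\lambda-u_*\|\le\|J_0\nabla_xL(x,\lambda)-(c(x)-s)\| .
\]
Together these two relations imply \eqref{eq:regular}.

Fix a simplex in $\R^{2m}$ with the origin in its interior. For small $\theta$, let $\xi$ be a random vertex whose probabilities are the barycentric coordinates of $\theta$. Use \eqref{eq:family1} with parameter $\xi$ as the sample functions. The population problem then has parameter $\theta$. The mean field $\bar\Psi_\theta(v)$, where $v=(x,w)$, is a polynomial in $\theta$ whose coefficients are locally Lipschitz in $v$.

Let $v_*=(0,w_*)$ be a zero of $\bar\Psi_0$, and let $\Lambda$ be the derivative of $\theta\mapsto\bar\Psi_\theta(v_*)$ at zero. Near $(0,v_*)$,
\[
\bar\Psi_\theta(v)=\bar\Psi_0(v)+\Lambda\theta+O\bigl(\|\theta\|^2+\|\theta\|\,\|v-v_*\|\bigr).
\]
By Lemma~\ref{lem:persist}, $\bar\Psi_\theta$ has a zero $v_\theta$ for all small $\theta$, with
\begin{equation}
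\|v_\theta-v_*\|\le C\|\bar\Psi_0(v_\theta)\|\le C\|\theta\|,\qquad
\bar\Psi_0(v_\theta)=-\Lambda\theta+O(\|\theta\|^2).
\label{eq:firstorder1}
\end{equation}
Exactness gives $v_\theta=(x(\theta),w_\theta)$.

The map $\Lambda$ is injective. If $\Lambda\theta=0$, then \eqref{eq:firstorder1} gives $x(t\theta)=O(t^2)$ as $t\to0$ from either side. Homogeneity implies $x(\theta)=x(-\theta)=0$. Hence $\pm\theta^u\in\Ccal$ and $\pm\theta^c\in\K$, so $\theta=0$.

Now restrict $\theta$ to $\Ccal\times\{0\}$, where $x(\theta)=0$. For two such parameters of norm at most $t$, injectivity and \eqref{eq:firstorder1} yield
\[
\|\theta-\theta'\|\le C_1\|w_\theta-w_{\theta'}\|+C_1t^2 .
\]
Since $\Ccal$ has interior points, we can choose a number of order $t^{-m}$ of these parameters at mutual distances at least $2C_1t^2$. The corresponding points $w_\theta$ are $t^2$ apart and lie in a ball of radius $Ct$ in $\R^p$. Such a ball holds only $O(t^{-p})$ points with that separation. Letting $t\to0$ gives $p\ge m$.
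\end{proof}

\subsection{A lower bound for one sample}

The proof of part (b) reduces an arbitrary admissible rule to the following linear system. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real parts.

\begin{lemma}[Order of a stabilizing compensator]
\label{lem:linear}
Let $U\in\R^{m\times p}$, $M\in\R^{p\times m}$, and $A\in\R^{p\times p}$. Suppose that $U(\ker A)=\R^m$ and that
\[
\Acal_S\coloneqq\begin{pmatrix}0&SU\\M&A\end{pmatrix}
\]
is Hurwitz for every symmetric $S$ with $0\prec S\preceq I$. Then $p\ge2m$.
\end{lemma}

\begin{proof}
Every vector $(\eta,0)$ equals $\Acal_I(0,\omega)$ for some $\omega\in\ker A$. The upper left block of $\Acal_I^{-1}$ is therefore zero. Since $\Acal_S=\diag(S,I)\Acal_I$,
\[
\Acal_S^{-1}=\begin{pmatrix}0&R_1\\R_2S^{-1}&R_3\end{pmatrix}
\]
with blocks $R_i$ independent of $S$. Put $K\coloneqq R_1R_2$.

Fix $\Sigma\succ0$ and take $S=\epsilon^2\Sigma^{-1}$ with $\epsilon>0$ small. The Hurwitz matrix $\epsilon\Acal_S^{-1}$ is similar to
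\[
\begin{pmatrix}0&R_1\\R_2\Sigma&\epsilon R_3\end{pmatrix}.
\]
At $\epsilon=0$, the spectrum of this matrix lies in the closed left half plane and contains both square roots of each nonzero eigenvalue of $K\Sigma$. The eigenvalues of $K\Sigma$ are therefore real and nonpositive. By continuity, this remains true for $\Sigma\succeq0$. Taking $\Sigma=ZZ^\top$ shows that, for every real matrix $Z$ with $m$ rows,
\begin{equation}
Z^\top KZ\ \text{ has only real, nonpositive eigenvalues.}
\label{eq:realspec}
\end{equation}

Suppose $p<2m$. Then $\rank A\le p-m<m$, so $AM\eta=0$ for some $\eta\ne0$. With $\eta'\coloneqq UM\eta$,
\begin{equation}
\Acal_S(\eta,0)=(0,M\eta),\qquad \Acal_S(0,M\eta)=(S\eta',0).
\label{eq:plane}
\end{equation}
Invertibility gives $M\eta\ne0$ and $\eta'\ne0$. Also $\Acal_I^{-2}(\eta',0)=(\eta,0)$, so $K\eta'=\eta$.

If $\langle\eta,\eta'\rangle\ne0$, let $S$ be a small positive multiple of $\eta\eta^\top+I-\eta'\eta'^\top/\|\eta'\|^2$. Then $0\prec S\preceq I$, and $S\eta'$ is a multiple of $\eta$. By \eqref{eq:plane}, the plane spanned by $(\eta,0)$ and $(0,M\eta)$ is invariant under $\Acal_S$, and the restriction has trace zero. This is impossible for a Hurwitz matrix.

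If $\langle\eta,\eta'\rangle=0$, the quadratic form of $K$ vanishes at $\eta'$. It is nonpositive by \eqref{eq:realspec}, so $(K+K^\top)\eta'=0$ and $K^\top\eta'=-\eta$. For $Z=(\eta'\ \ \epsilon\eta)$,
\[
Z^\top KZ=\begin{pmatrix}0&-\epsilon\|\eta\|^2\\ \epsilon\|\eta\|^2&\epsilon^2\eta^\top K\eta\end{pmatrix}.
\]
Its eigenvalues are not real for small $\epsilon>0$, contrary to \eqref{eq:realspec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}(b)]
Take $\bar u$, $Y_0$, and $w_*$ from Definition~\ref{def:admissible}. Subscripts $w,g,h$ denote partial derivatives at $(w_*;Y_0)$. Every orthogonal matrix $\diag(I_m,Q')$ fixes $Y_0$. Differentiating the invariance identities for these matrices gives
\begin{equation}
\begin{gathered}
X_w=J_0^\top U,\qquad X_h=J_0^\top V,\qquad X_g=\diag(X_{11},-\beta I_{n-m}),\\
\Gamma_g=0\ \text{ on }\ker J_0,
\end{gathered}
\label{eq:blocks}
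\end{equation}
for some matrices $U,V,X_{11}$ and a scalar $\beta$. Put $A\coloneqq\Gamma_w$ and $M\coloneqq\Gamma_h$.

\emph{Step 1: rotated samples.}
Let $(Q_\xi,a_\xi,b_\xi)$ take finitely many values, with $Q_\xi$ orthogonal, $a_\xi\in\R^n$, and $b_\xi\in\R^m$. Put $\bar J\coloneqq J_0\,\E Q_\xi^\top$ and assume
\begin{equation}
\rank\bar J=m,\qquad \E b_\xi=0,\qquad \E[Q_\xi a_\xi]\in\range\bar J^\top .
\label{eq:allowed}
\end{equation}
Let $H$ be the orthogonal projector onto $\ker\bar J$. For a real parameter $t$, define
\[
f_\xi(x)=\tfrac12x^\top Hx+\langle Q_\xi(-J_0^\top\bar u+ta_\xi),x\rangle,\qquad
h_\xi(x)=J_0Q_\xi^\top x+tb_\xi .
\]
For small $t$, the population problem has solution $0$ and a multiplier $\bar u+O(t)$ in the interior of $\Ccal$. The normal cone is $\{0\}$ near that multiplier, and $\left(\begin{smallmatrix}H&\bar J^\top\\ \bar J&0\end{smallmatrix}\right)$ is nonsingular. The problem is therefore regular.

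The observations are $Y_\xi(x)=Q_\xi\cdot\widetilde Y_\xi$, where
\[
\widetilde Y_\xi\coloneqq Y_0+\bigl(ta_\xi+Q_\xi^\top Hx,\ 0,\ J_0Q_\xi^\top x+tb_\xi\bigr).
\]
Because $B=1$, invariance applies to each draw separately:
\begin{equation}
\bar\Psi(x,w)=\bigl(\E[Q_\xi X(w;\widetilde Y_\xi)],\ \E\,\Gamma(w;\widetilde Y_\xi)\bigr).
\label{eq:rotated}
\end{equation}
This field is continuously differentiable in $(x,w,t)$ near $(0,w_*,0)$ and vanishes at that point. By exactness the zero is exponentially stable, so the Jacobian in $(x,w)$ is Hurwitz. The implicit function theorem gives a differentiable curve of zeros $(x(t),w(t))$, and exactness forces $x(t)=0$. Differentiating at $t=0$ shows that $\omega\coloneqq w'(0)$ satisfies
\begin{equation}
\E\bigl[Q_\xi\bigl(X_ga_\xi+J_0^\top(Vb_\xi+U\omega)\bigr)\bigr]=0,\qquad
\Gamma_g\,\E a_\xi+A\omega=0 .
\label{eq:firstorder2}
\end{equation}
For $Q_\xi=I$ and $\zeta\in\ker J_0$, the Jacobian maps $(\zeta,0)$ to $(-\beta\zeta,0)$. Hence $\beta>0$.

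\emph{Step 2: the constraint value cannot act directly on $x$.}
Write $\R^n=\R^m\times\R^m\times\R^{n-2m}$, and let $Q'$ exchange the first two blocks. For $a,b\in\R^m$, let $(Q_\xi,a_\xi,b_\xi)$ take the values
\[
\bigl(I,(a,0,0),b\bigr)\qquad\text{and}\qquad\bigl(Q',(0,-a,0),-b\bigr)
\]
with equal probability. Then \eqref{eq:allowed} holds. By \eqref{eq:blocks}, the first two blocks of the first equation in \eqref{eq:firstorder2} are
\[
(X_{11}+\beta I)a+Vb+U\omega=0,\qquad -Vb+U\omega=0 .
\]
Thus $(X_{11}+\beta I)a+2Vb=0$ for all $a$ and $b$. It follows that $V=0$ and $X_g=-\beta I$.

\emph{Step 3: the rule contains $m$ integrators.}
For $a\in\R^m$, let $(Q_\xi,a_\xi,b_\xi)$ equal $(I,J_0^\top a,0)$ with probability $2/3$ and $(-I,-2J_0^\top a,0)$ with probability $1/3$. Then
\[
\E Q_\xi=\tfrac13I,\qquad \E a_\xi=0,\qquad \E[Q_\xi a_\xi]=\tfrac43J_0^\top a,
\]
so \eqref{eq:allowed} holds. Equation~\eqref{eq:firstorder2} gives $U\omega=4\beta a$ and $A\omega=0$. Since $\beta>0$, we obtain $U(\ker A)=\R^m$.

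\emph{Step 4: the same linearization must stabilize many problems.}
Let $0\prec S\preceq I$. The matrix $\diag(S^{1/2},I)$ is the mean of a finitely valued orthogonal matrix $Q_\xi$, obtained by choosing random signs along its eigenvectors. With this choice and $t=0$, we have $\bar J=S^{1/2}J_0$ and $HJ_0^\top=0$. Since $V=0$, the Jacobian of \eqref{eq:rotated} acts by
\[
(J_0^\top\eta,\omega)\longmapsto\bigl(J_0^\top S^{1/2}U\omega,\ MS^{1/2}\eta+A\omega\bigr).
\]
The vectors $(J_0^\top\eta,\omega)$ thus form an invariant subspace. In the coordinates $(S^{1/2}\eta,\omega)$, the restriction is $\Acal_S$, which must be Hurwitz. Lemma~\ref{lem:linear} now gives $p\ge2m$.
\end{proof}

\section{Unbiased augmented dynamics from two samples}
\label{sec:method}

\subsection{A change of multiplier coordinates}

In the coordinates $(x,u)$, no fixed number of constraint samples gives an unbiased multiplier signal. The reason is the polynomial structure of unbiased estimation \citep{halmos1946}.

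\begin{proposition}[No unbiased signal]
\label{prop:nosignal}
Suppose $\K$ is not a subspace, and fix $u\in\R^m$ and $B\ge1$. No function of $B$ independent copies of $\hat c$ has expectation $P_D(u+D\,\E\hat c)$ for every finitely supported distribution of $\hat c$.
\end{proposition}

\begin{proof}
Choose $v\in\Ccal$ with $-v\notin\Ccal$. Let $u+D\hat c$ equal $\pm v$ with probabilities $(1\pm t)/2$. The expectation of the function is a polynomial in $t\in[-1,1]$. It must equal $P_D(tv)=tv$ for $t\ge0$, and therefore equals $tv$ for all $t$. At $t=-1$ this gives $-v\in\Ccal$, a contradiction.
\end{proof}

The obstruction disappears if we store $w=u+Dc(x)$ in place of $u$. For two observations $(g,J,h)$ and $(g',J',h')$, define the rule
\begin{equation}
X\coloneqq-\bigl(g+J^\top P_D(w)\bigr),\qquad
\Gamma\coloneqq\kappa\bigl(P_D(w)-w+Dh'\bigr)+DJ'X .
\label{eq:rule}
\end{equation}
The projection now acts only on the state, and the rule is affine in each observation separately. Let $\Theta(x,w)\coloneqq(x,w-Dc(x))$. This map and its inverse have locally Lipschitz derivatives. It is used in the analysis and is never evaluated by the algorithm.

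\begin{proposition}[Exact realization]
\label{prop:conjugacy}
For every closed convex cone and any two independent unbiased observations, the mean field of \eqref{eq:rule} satisfies
\begin{equation}
\Theta'(v)\bar\Psi(v)=F(\Theta(v)),\qquad v\in\R^{n+m}.
\label{eq:conjugacy}
\end{equation}
Thus $\Theta$ carries the mean trajectories onto the ideal trajectories. For a proper cone, the rule is exact and admissible.
\end{proposition}

\begin{proof}
Let $v=(x,w)$ and $z=\Theta(v)$. Then $P_D(w)=\lambda(z)$ and $P_D(w)-w+Dc(x)=d(z)$. Independence gives
\[
\bar\Psi(v)=\bigl(-G(z),\ \kappa d(z)-DJ_c(x)G(z)\bigr),
\]
and \eqref{eq:conjugacy} follows. Exactness is then a consequence of Lemma~\ref{lem:ideal}. Invariance under rotations is immediate from \eqref{eq:rule}. Property (ii) of Definition~\ref{def:admissible} holds with $w_*=\bar u$, because $P_D$ is the identity near an interior point of $\Ccal$.
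\end{proof}

The identity \eqref{eq:conjugacy} does not use convexity. Any stability property of the ideal dynamics at a local solution of a nonconvex problem is therefore shared by the mean dynamics.

\subsection{Iteration and convergence theorem}

Starting from a deterministic state $(x_0,w_0)$, the rule \eqref{eq:rule} generates
\begin{equation}
\begin{aligned}
\lambda_k&\coloneqq P_D(w_k),\\
x_{k+1}&\coloneqq x_k-\alpha_k(\hat g_k+\hat J_k^\top\lambda_k),\\
w_{k+1}&\coloneqq w_k+\kappa\alpha_k(\lambda_k-w_k+D\hat c'_k)+D\hat J'_k(x_{k+1}-x_k).
\end{aligned}
\label{eq:algorithm}
\end{equation}
The reported primal--dual pair is $(x_k,\lambda_k)$. The second sample supplies a constraint value and one Jacobian--vector product. Let $\Fcal_k$ be the history before step $k$, and write $\E_k$ for expectation conditional on it.

\begin{assumption}[Observations]
\label{ass:oracle}
Given $\Fcal_k$, the pairs $(\hat g_k,\hat J_k)$ and $(\hat c'_k,\hat J'_k)$ are independent, with means $(\nabla f(x_k),J_c(x_k))$ and $(c(x_k),J_c(x_k))$. Each of the four errors has conditional second moment at most $\sigma(x_k)^2$, where $\sigma$ is a deterministic function that is bounded on bounded sets.
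\end{assumption}

The next assumption is optional. Its conditions on $f$ and $c$ are those of \citep{liu2026}.

\begin{assumption}[Global regularity]
\label{ass:global}
The maps $\nabla f$ and $J_c$ are globally Lipschitz, and $J_c$ and $\sigma$ are bounded.
\end{assumption}

Fix $z_*=(x_*,u_*)\in\Zstar$. Put $z_k\coloneqq\Theta(x_k,w_k)$, and for $\varrho\ge|z_0-z_*|$ define the event
\[
\Omega_\varrho\coloneqq\Bigl\{\sup_k|z_k-z_*|\le\varrho\Bigr\}.
\]
The iterates $(x_k,w_k)$ are bounded exactly when some $\Omega_\varrho$ occurs.

\begin{theorem}[Point convergence and residual of the current iterate]
\label{thm:main}
Let $\K$ be any closed convex cone, and suppose Assumptions~\ref{ass:convex} and~\ref{ass:oracle} hold. Let the deterministic steps satisfy
\[
0<\alpha_k\le\min\{1,1/\kappa\},\qquad \sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty .
\]
\begin{enumerate}
\item[(a)] Almost surely on the event that the iterates are bounded, $(x_k,\lambda_k)$ converges to a point of $\Zstar$.
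\item[(b)] If $\alpha_k=\bar\alpha/(\sqrt{k+3}\,\log(k+3))$, then for each $\varrho$ there is $C_\varrho<\infty$ such that, for all $k\ge0$,
\[
\E\bigl[\mathcal R(x_k,\lambda_k)\mathbf 1_{\Omega_\varrho}\bigr]\le C_\varrho\,\frac{\log(k+3)}{\sqrt{k+3}} .
\]
\item[(c)] For $\varrho_0\coloneqq|z_0-z_*|+1$, one has $\Prob(\Omega_{\varrho_0})\ge1-C\sum_k\alpha_k^2$, with $C$ independent of the steps.
\item[(d)] Under Assumption~\ref{ass:global}, the iterates are almost surely bounded.
\end{enumerate}
\end{theorem}

Without Assumption~\ref{ass:global}, boundedness can be secured by a variant of expanding truncations \citep{chen2002}. Run $j=0,1,\ldots$ starts from $(x_0,w_0)$, uses the steps $2^{-j}\alpha_0,2^{-j}\alpha_1,\ldots$, and is abandoned in favor of run $j+1$ when its distance from $(x_0,w_0)$ exceeds $2^j$.

\begin{corollary}[Unconditional convergence]
\label{cor:restart}
Suppose Assumptions~\ref{ass:convex} and~\ref{ass:oracle} hold, and use the steps of Theorem~\ref{thm:main}(b). Either let Assumption~\ref{ass:global} hold, or use restarts and let $k$ count all steps. Then $(x_k,\lambda_k)$ converges almost surely to a KKT point, and
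\[
\mathcal R(x_k,\lambda_k)=O\bigl(k^{-1/2}\log k\bigr)\quad\text{in probability}.
\]
\end{corollary}

The version with restarts covers, for example, convex quadratic and exponential constraints with variances that grow with $x$.

\section{Convergence analysis}
\label{sec:proof}

We first replace the iterates by a bounded process that follows the ideal field up to errors of second order in the step. The two relations of Lemma~\ref{lem:ideal} then give convergence and the rate. Boundedness is treated last.

\subsection{Localization and drift estimates}

Call an adapted process $\zeta_k$ \emph{consistent} if it stays in a deterministic bounded set and
\begin{equation}
|\E_k\zeta_{k+1}-\zeta_k-\alpha_kF(\zeta_k)|\le C\alpha_k^2,\qquad
\E_k|\zeta_{k+1}-\zeta_k|^2\le C\alpha_k^2 .
\label{eq:consistent}
\end{equation}
A constant KKT point is consistent. So is an ideal trajectory $\zeta_{k+1}=\varphi_{\alpha_k}(\zeta_k)$ started at any index in a ball centered at $z_*$, with a constant that depends on the ball and not on the index.

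\begin{lemma}[Localization]
\label{lem:local}
Let $\tau$ be the first $k$ with $|z_k-z_*|>\varrho$. There is a consistent process $\tilde z_k$ with $|\tilde z_k-z_*|\le\varrho+1$ for all $k$ and $\tilde z_k=z_k$ for $k<\tau$. Its constant in \eqref{eq:consistent} is independent of the steps.
\end{lemma}

\begin{proof}
Set $\tilde z_0=z_0$. For $k<\tau$, put $\tilde z_{k+1}=z_{k+1}$ if $|z_{k+1}-z_*|\le\varrho+1$. Otherwise put $\tilde z_{k+1}=z_k$ and call the step rejected. For $k\ge\tau$, put $\tilde z_{k+1}=\varphi_{\alpha_k}(\tilde z_k)$.

It remains to verify \eqref{eq:consistent} on the $\Fcal_k$-measurable event $\{k<\tau\}$. There $v_k\coloneqq(x_k,w_k)$ lies in a fixed bounded set. By Assumption~\ref{ass:oracle}, the increment $\Delta_k\coloneqq v_{k+1}-v_k$ satisfies
\[
\E_k\Delta_k=\alpha_k\bar\Psi(v_k),\qquad \E_k\|\Delta_k\|^2\le C\alpha_k^2 .
\]
The second bound uses independence for the product of the two observations. Uniform continuity of $\Theta$ on bounded sets shows that a rejected step has $\|\Delta_k\|\ge\epsilon$ for a fixed $\epsilon>0$. Whether or not the step is rejected, it follows that
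\[
|\tilde z_{k+1}-\tilde z_k|\le C\|\Delta_k\|,\qquad
|\tilde z_{k+1}-\tilde z_k-\Theta'(v_k)\Delta_k|\le C\|\Delta_k\|^2 .
\]
For an accepted step these are Taylor estimates on a bounded set. For a rejected step they follow from $\|\Delta_k\|\le\|\Delta_k\|^2/\epsilon$. Take conditional expectations and apply \eqref{eq:conjugacy}.
\end{proof}

\begin{lemma}[Drift estimates]
\label{lem:drift}
Consistent processes $\zeta_k$ and $\zeta'_k$ satisfy
\begin{align}
\E_k|\zeta_{k+1}-\zeta'_{k+1}|^2&\le|\zeta_k-\zeta'_k|^2-2\alpha_k\|d(\zeta_k)-d(\zeta'_k)\|_{D^{-1}}^2+C\alpha_k^2,\label{eq:drift1}\\
\alpha_k|F(\zeta_k)|^2&=\LD(\zeta_k)-\E_k\LD(\zeta_{k+1})+2\kappa\alpha_k\|d(\zeta_k)\|_{D^{-1}}^2+r_k,\label{eq:drift2}
\end{align}
where $|r_k|\le C\alpha_k^2$.
\end{lemma}

\begin{proof}
For \eqref{eq:drift1}, expand the square and use \eqref{eq:consistent}, boundedness, and \eqref{eq:contract}. For \eqref{eq:drift2}, expand $\LD$ to first order. Its gradient is Lipschitz on bounded sets, so \eqref{eq:consistent} controls the remainder, and \eqref{eq:balance} identifies the linear term.
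\end{proof}

\subsection{Convergence to a single point}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $\varrho$. Summing the expectation of \eqref{eq:drift1} with $\zeta_k=\tilde z_k$ and $\zeta'_k=z_*$ gives $\sum_k\alpha_k\E\|d(\tilde z_k)\|_{D^{-1}}^2<\infty$. Since $\LD(\tilde z_k)$ is bounded, \eqref{eq:drift2} then yields
\begin{equation}
\sum_k\alpha_k\E|F(\tilde z_k)|^2<\infty .
\label{eq:total}
\end{equation}
As $\sum_k\alpha_k=\infty$, almost every path has a subsequence along which $F(\tilde z_k)\to0$. It therefore has an accumulation point $\bar z\in\Zstar$.

For each fixed $q\in\Zstar$, inequality \eqref{eq:drift1} shows that $|\tilde z_k-q|^2+C\sum_{i\ge k}\alpha_i^2$ is a nonnegative supermartingale. Thus $|\tilde z_k-q|$ converges almost surely. This holds simultaneously on a countable dense subset of $\Zstar$, and then on all of $\Zstar$ by the triangle inequality. Taking $q=\bar z$ gives $\tilde z_k\to\bar z$. On $\Omega_\varrho$ we have $z_k=\tilde z_k$, and $\lambda_k=\lambda(z_k)$ converges to the multiplier of $\bar z$. A union over integer values of $\varrho$ completes the proof.
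\end{proof}

\subsection{Residual of the current iterate}

The bound \eqref{eq:total} controls the residual only on average. Along an ideal trajectory the residual is monotone. We show that the stochastic process inherits this property up to a small error each time the averaging window is halved.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $\tilde z_k$ is bounded, it suffices to treat a large index $T$. Put $\alpha\coloneqq\alpha_T$, so that $\alpha\le\alpha_i\le2\alpha$ for $T/2\le i\le T$. Let $l_r\coloneqq2^r\lceil1/\alpha\rceil$, and let $\bar r$ be the largest $r$ with $l_r\le T/2$. For $0\le r\le\bar r$, define
\[
I_r\coloneqq\{T-l_r,\ldots,T-1\},\quad
A_r\coloneqq\sum_{i\in I_r}\alpha_i,\quad
a_r^2\coloneqq\frac1{A_r}\sum_{i\in I_r}\alpha_i\E|F(\tilde z_i)|^2 .
\]
Then $1\le A_0\le4$ and $2A_{r-1}\le A_r\le3A_{r-1}$. We claim that
\begin{equation}
a_{r-1}\le a_r+C\sqrt\alpha,\qquad 1\le r\le\bar r,
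\label{eq:halving}
\end{equation}
with $C$ independent of $r$ and $T$.

Fix $r$, and let $\zeta_i$ be the ideal trajectory with $\zeta_{T-l_r}=\tilde z_{T-l_r}$. Put
\[
b^2\coloneqq\frac1{A_r}\sum_{i\in I_r}\alpha_i\E|F(\zeta_i)|^2 .
\]
Since $|F(\zeta_i)|$ is nonincreasing, the corresponding average over $I_{r-1}$ is at most $b^2$. The first half of $I_r$ carries at least half of the weight, so $\E|F(\zeta_i)|^2\le2b^2$ for $i\ge T-l_{r-1}$. Summing \eqref{eq:drift1} gives, for $T-l_r\le j\le T$,
\begin{equation}
\E|\tilde z_j-\zeta_j|^2\le C\alpha A_r,\qquad
\sum_{i\in I_r}\alpha_i\E\|d(\tilde z_i)-d(\zeta_i)\|_{D^{-1}}^2\le C\alpha A_r .
\label{eq:close}
\end{equation}

We now compare the two processes term by term in \eqref{eq:drift2}. Their values of $\LD$ agree at $T-l_r$. For $j\in\{T-l_{r-1},T\}$, expand $\LD$ at $\zeta_j$ and use $\|\nabla\LD\|\le C|F|$. By \eqref{eq:close} and $A_r\ge1$,
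\[
\E|\LD(\tilde z_j)-\LD(\zeta_j)|\le C\bigl(b\sqrt{\alpha A_r}+\alpha A_r\bigr)\le CA_r(b\sqrt\alpha+\alpha).
\]
Similarly, \eqref{eq:close} and the Cauchy--Schwarz inequality give
\[
\sum_{i\in I_r}\alpha_i\E\Bigl|\|d(\tilde z_i)\|_{D^{-1}}^2-\|d(\zeta_i)\|_{D^{-1}}^2\Bigr|\le CA_r(b\sqrt\alpha+\alpha).
\]
The remainders in \eqref{eq:drift2} contribute at most $C\alpha A_r$. Sum the expectation of \eqref{eq:drift2} for both processes, first over $I_r$ and then over $I_{r-1}$, and subtract. We obtain
\[
b^2\le a_r^2+C(b\sqrt\alpha+\alpha),\qquad a_{r-1}^2\le b^2+C(b\sqrt\alpha+\alpha).
\]
Completing squares gives $b\le a_r+C\sqrt\alpha$ and $a_{r-1}\le b+C\sqrt\alpha$. This proves \eqref{eq:halving}.

Choose $j\in I_0$ with $\E|F(\tilde z_j)|^2\le a_0^2$, and let $\zeta_i$ now be the ideal trajectory started from $\tilde z_j$. Then $|F(\zeta_T)|\le|F(\tilde z_j)|$, and \eqref{eq:drift1} gives $\E|\tilde z_T-\zeta_T|^2\le C\alpha$. Since $F$ is Lipschitz on bounded sets,
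\[
\bigl(\E|F(\tilde z_T)|^2\bigr)^{1/2}\le a_0+C\sqrt\alpha\le a_{\bar r}+C(\bar r+1)\sqrt\alpha .
\]
We have $\bar r\le\log_2T$ and $l_{\bar r}>T/4$. Hence \eqref{eq:total} gives $a_{\bar r}^2\le C/(\alpha T)$, and
\[
\E|F(\tilde z_T)|^2\le C\Bigl(\frac1{\alpha T}+\alpha\log^2T\Bigr)\le C\,\frac{\log T}{\sqrt T}.
\]
Finally, $(x_T,\lambda_T)=z_T+(0,d(z_T))$. On $\Omega_\varrho$, local Lipschitz continuity of $F$ therefore gives $\mathcal R(x_T,\lambda_T)\le C|F(\tilde z_T)|^2$.
\end{proof}

\subsection{Boundedness of the iterates}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Apply Lemma~\ref{lem:local} with $\varrho=\varrho_0$, and write $s_2\coloneqq\sum_k\alpha_k^2$. By Markov's inequality, the probability that some step is rejected is at most $Cs_2$. By \eqref{eq:drift1} and \eqref{eq:consistent},
\[
|\tilde z_k-z_*|^2\le|z_0-z_*|^2+Cs_2+\mathcal M_k,
\]
where $\mathcal M_k$ is a martingale with $\E\mathcal M_k^2\le Cs_2$. If $\tau<\infty$ and no step is rejected, then $|\tilde z_\tau-z_*|^2>|z_0-z_*|^2+1$. When $Cs_2\le1/2$, this requires $\sup_k\mathcal M_k\ge1/2$, which has probability at most $4Cs_2$ by the maximal inequality. When $Cs_2>1/2$, the assertion holds after enlarging the constant.
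\end{proof}

Part (d) uses an energy in the coordinates $(x,w)$. With $\lambda=P_D(w)$ and $s=D^{-1}(w-\lambda)\in N_\Ccal(\lambda)$, define
\begin{equation}
\begin{aligned}
\psi(w)&\coloneqq\tfrac12\|\lambda\|_{D^{-1}}^2-\langle u_*,D^{-1}w\rangle+\tfrac12\|u_*\|_{D^{-1}}^2\\
&=\tfrac12\|\lambda-u_*\|_{D^{-1}}^2-\langle u_*,s\rangle\ \ge\ \tfrac12\|\lambda-u_*\|_{D^{-1}}^2 .
\end{aligned}
\label{eq:psi}
\end{equation}
Its gradient $D^{-1}(\lambda-u_*)$ is globally Lipschitz. Both $\psi$ and its gradient vanish at $u_*+Dc(x_*)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Set
\[
\Ecal(x,w)\coloneqq\tfrac\kappa2\|x-x_*\|^2+L(x,u_*)-L(x_*,u_*)+\psi(w).
\]
Since $x_*$ minimizes $L(\cdot,u_*)$, this energy dominates a multiple of $\|x-x_*\|^2+\|\lambda-u_*\|^2$. Its gradient is globally Lipschitz by Assumption~\ref{ass:global}. With $G=\nabla_xL(x,\lambda)$, the mean field is $(-G,\ \kappa D(c(x)-s)-DJ_c(x)G)$. Applying \eqref{eq:monotone} with the KKT point as the primed triple gives
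\[
\langle\nabla\Ecal,\bar\Psi\rangle=-\|G\|^2-\kappa\langle x-x_*,G\rangle+\kappa\langle\lambda-u_*,c(x)-s\rangle\le0 .
\]

Write $\Ecal_k\coloneqq\Ecal(x_k,w_k)$ and $\hat G_k\coloneqq\hat g_k+\hat J_k^\top\lambda_k$. The last line of \eqref{eq:algorithm} is
\begin{equation}
w_{k+1}=(1-\kappa\alpha_k)w_k+\kappa\alpha_k\chi_k,\qquad
\chi_k\coloneqq\lambda_k+D\hat c'_k-\kappa^{-1}D\hat J'_k\hat G_k .
\label{eq:average}
\end{equation}
The assumptions give $\E_k(\|\hat G_k\|^2+\|\chi_k\|^2)\le C(1+\Ecal_k)$, and hence
\begin{equation}
\E_k\Ecal_{k+1}\le\Ecal_k+C\alpha_k^2(1+\Ecal_k+\|w_k\|^2).
\label{eq:globaldrift}
\end{equation}
Put $\mu_k\coloneqq1+\max_{j\le k}\E\Ecal_j$. Convexity of the squared norm in \eqref{eq:average} gives $\E\|w_k\|^2\le C\mu_k$ by induction. Then $\mu_{k+1}\le(1+C\alpha_k^2)\mu_k$, so $\mu_k$ is bounded. The last terms in \eqref{eq:globaldrift} therefore have a summable expectation. Adding the conditional expectation of their tail sum to $\Ecal_k$ produces a nonnegative supermartingale. Thus $\Ecal_k$ is almost surely bounded, and so are $x_k$, $\lambda_k$, and $\E_k\chi_k$.

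The martingale $\mathcal N_k\coloneqq\kappa\sum_{j<k}\alpha_j(\chi_j-\E_j\chi_j)$ is bounded in $L^2$ and hence almost surely bounded. By \eqref{eq:average},
\[
w_{k+1}-\mathcal N_{k+1}=(1-\kappa\alpha_k)(w_k-\mathcal N_k)+\kappa\alpha_k(\E_k\chi_k-\mathcal N_k).
\]
This is a convex combination with a bounded input, so $w_k$ is almost surely bounded.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:restart}]
Under Assumption~\ref{ass:global}, part (d) gives $\Prob(\Omega_\varrho)\to1$ as $\varrho\to\infty$. Parts (a) and (b) and Markov's inequality give the conclusions.

With restarts, the set $\{v:|\Theta(v)-z_*|\le\varrho_0\}$ lies within distance $2^j$ of $(x_0,w_0)$ for all large $j$. By part (c), such a run is abandoned with conditional probability at most $C4^{-j}$. Almost surely, some run is therefore never abandoned. It is bounded, so it converges by part (a). For any $\epsilon>0$, finitely many values of its index and starting time account for probability at least $1-\epsilon$. Applying part (b) conditionally from each of these starting times gives the rate.
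\end{proof}

\section{Conclusion}

For proper cones and at least $2m$ variables, an admissible autonomous rule with correct and exponentially stable mean equilibria needs $2m$ auxiliary states if it uses one sample per step, and $m$ if it uses more. With one sample, the extra $m$ states of recursive estimation are therefore necessary. With two, a change of coordinates recovers the ideal augmented dynamics exactly, and further samples save no more states. The resulting iteration uses one time scale, and under global regularity or with restarts it converges to a single KKT point with a rate for the full residual.

The lower bounds do not cover rules whose gains vary with time or rules that are only asymptotically stable. We also do not know whether the bound $2m$ remains valid without the two admissibility conditions.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

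\section{An exact rule with one sample}
\label{app:tracker}

To attain $(B,p)=(1,2m)$, we place the recursive estimator of \citep{liu2026} on the time scale of the other variables. With auxiliary state $(u,y)\in\R^{2m}$, observation $(g,J,h)$, and $\lambda\coloneqq P_I(u+y)$, define
\begin{equation}
X\coloneqq-(g+J^\top\lambda),\qquad \Gamma\coloneqq\bigl(\lambda-u,\ 2(h-y)\bigr).
\label{eq:tracker}
\end{equation}

\begin{proposition}
\label{prop:tracker}
For a proper cone, the rule \eqref{eq:tracker} is exact and admissible.
\end{proposition}

\begin{proof}
The rule is invariant under rotations and smooth near $(u,y)=(\bar u,0)$, so it is admissible. In this proof, put
\[
G\coloneqq\nabla_xL(x,\lambda),\quad d\coloneqq\lambda-u,\quad e\coloneqq y-c(x),\quad s\coloneqq u+y-\lambda\in N_\Ccal(\lambda).
\]
Then $c(x)-s=d-e$. The rule is affine in the observation, so its mean dynamics are
\[
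\dot x=-G,\qquad \dot u=d,\qquad \dot y=-2e .
\]
On a regular problem, the only equilibrium is $(x_*,u_*,c(x_*))$. Let $\delta(t)$ be the distance to it, with $\delta(0)$ small.

Take $\psi$ from \eqref{eq:psi} with $D=I$. Since $\dot u+\dot y=2(c(x)-s)-d$, inequality \eqref{eq:monotone} gives
\[
\frac{d}{dt}\Bigl(\|x-x_*\|^2+\psi(u+y)+\tfrac12\|u-u_*\|^2\Bigr)\le-\|d\|^2 .
\]
The expression in parentheses is initially at most $C\delta(0)^2$. Moreover, $y(t)$ is a weighted average of $y(0)$ and past values of $c(x)$. Therefore
\begin{equation}
\delta(t)\le C\delta(0),\qquad \int_0^\infty\|d\|^2\,dt\le C\delta(0)^2 .
\label{eq:uniform}
\end{equation}

The function $\ell(x,u)\coloneqq L(x,u)-\langle u,c(x_*)\rangle-f(x_*)$ vanishes together with its gradient at $(x_*,u_*)$. Hence $|\ell|\le C\delta(0)^2$ along the trajectory. We also have
\[
\begin{aligned}
\dot\ell&=-\langle G-J_c(x)^\top d,G\rangle+\langle c(x)-c(x_*),d\rangle\\
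&\le-\tfrac12\|G\|^2+C\|d\|^2+C\delta(0)\|d\|,\\
\tfrac{d}{dt}\|e\|^2&=2\langle e,-2e+J_c(x)G\rangle\le-\|e\|^2+C\|G\|^2 .
\end{aligned}
\]
Integrating these inequalities and using \eqref{eq:uniform} gives, for $T\ge1$,
\[
\int_0^T\bigl(\|G\|^2+\|d\|^2+\|e\|^2\bigr)\,dt\le C\sqrt T\,\delta(0)^2 .
\]
By \eqref{eq:regular}, the integrand dominates a multiple of $\delta(t)^2$. Thus $\delta(t)^2\le CT^{-1/2}\delta(0)^2$ at some $t\le T$. Applying \eqref{eq:uniform} from that time gives the same bound at $T$, with a larger constant. The distance is therefore halved in a fixed time, which together with \eqref{eq:uniform} proves local exponential stability.
\end{proof}

\end{document}
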